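# The Exact LP Gap for Clustering Hypergraphs into Diverse and Experienced Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-regularized categorical edge clustering forms groups from a hypergraph of past collaborations, with a parameter $\beta$ that trades shared experience against diversity. Amburg, Veldt and Benson rounded a linear program (LP) to a 2-approximation and asked for better guarantees in terms of $\beta$. We determine the integrality gap of their LP exactly for every $\beta$, and we give a randomized rounding that attains it. The factor is below 2 for all $\beta>0$, whatever the number of colors and the edge sizes. It equals $4/3$ at $\beta=1/5$, $6/5$ at $\beta=1/2$, and $9/8$ at $\beta=1$. It never exceeds $1+1/(4\beta)$, and the constant $1/4$ is optimal unless NP has efficient algorithms. As $\beta\to0$, semidefinite programming does better than the LP, and under the Unique Games Conjecture the best factor is $2-\Theta(\log\log(1/\beta)/\log(1/\beta))$.

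## 1 Introduction

A team benefits from members who have already done its task together, and also from members who bring experience of other tasks. Amburg, Veldt and Benson [1] model this tension with a hypergraph whose edges record past groups and whose colors record the type of task. Each node must be assigned a color. The assignment pays 1 for each edge that does not lie entirely in the cluster of its color. Each node also pays $\beta$ times its past experience in the color it receives. The resulting problem is *diversity-regularized categorical edge clustering* (DRCEC).

The main theorem of [1] is an LP-based 2-approximation for all $\beta\ge0$. That paper closes with two questions: whether the guarantee can be improved as a function of $\beta$, and where the problem passes from NP-hard to polynomial-time solvable as $\beta$ grows.

We answer both. We round the same LP within an explicit factor $\gamma(\beta)$ and prove that $\gamma(\beta)$ is its integrality gap. Table 1 lists some values. On the datasets of [1], the LP gives a nontrivial tradeoff for $\beta$ up to about $1/2$. Over that range our guarantee falls from 2 to $6/5$.

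**Table 1.** The factor $\gamma(\beta)$. The guarantee of [1] is 2 in every column.

| $\beta$ | 0.01 | 0.05 | 0.1 | 0.2 | 0.5 | 1 | 2 | 6 |
|---|---|---|---|---|---|---|---|---|
| $\gamma(\beta)$ | 81/46 | 14/9 | 81/56 | 4/3 | 6/5 | 9/8 | 15/14 | 36/35 |

Our rounding preserves the LP's marginal probabilities, so in expectation it loses nothing on the diversity term. The difficulty is to keep enough edges intact under this constraint. We let the colors race against each other on shared exponential clocks. For $\beta\le1$ we perturb the clock rates at random, and for $\beta>1$ we vary them over time.

As for the second question, there is no transition in the worst case. DRCEC has no approximation scheme at any fixed $\beta$ unless P = NP, and our hardness factor matches $\gamma(\beta)$ to first order in $1/\beta$. We also determine the order of the best improvement over 2 as $\beta\to0$.

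### 1.1 Related work

The case $\beta=0$ is categorical edge clustering [2], also called MinECC. With $k$ colors and edges of size at most $r$, Veldt [18] rounded its LP within $\min\{2-2/k,\,2-2/(r+1)\}$ and proved a matching gap. Han and Veldt [11] obtained $2-2/k$ combinatorially. These factors tend to 2 as $k$ and $r$ grow. Other work treats maximization, fairness, overlapping clusters and node deletion [7, 13, 17]. We know of no earlier improvement on the factor 2 in terms of $\beta$.

Rounding with constant-rate exponential clocks appears in Buchbinder, Naor and Schwartz [6]. It is equivalent to the geometric rounding of Ge, He, Ye and Zhang [9] and closely related to the rounding of Kleinberg and Tardos [12]. Inequality (4) below comes from this line of work. Our perturbation for $\beta\le1$ draws on half-integrality for vertex cover [14] and on the random thresholds of [18].

The conditional winning probabilities in our analysis are known in auction theory as reduced forms. Our gap instance uses the counting inequality in Border's theorem [5], and races with varying rates are score allocations in the sense of Andreyanov, Krasikov and Suzdaltsev [3]. Section 4 adapts Feige's coverage construction [8] and Halperin's rounding for vertex cover [10].

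## 2 Rounding the Regularized LP

We first state the guarantee and reduce it to an inequality for a single edge. Constant-rate clocks give this inequality only for special values of $\beta$. Two modifications then cover all other values.

**Notation.** Let $G=(V,E,L,\ell)$ be a hypergraph with colors $L=\{1,\dots,k\}$ and edge coloring $\ell:E\to L$. Parallel edges are allowed, and neither $k$ nor the edge sizes are bounded. Let $d_v^c$ count the edges of color $c$ containing $v$. A clustering $\sigma:V\to L$ *satisfies* $e$ if $\sigma(v)=\ell(e)$ for all $v\in e$. Its cost is
$$\#\{\text{unsatisfied edges}\}+\beta\sum_v d_v^{\sigma(v)}.$$
Equivalently, each edge $e$ costs 1 if unsatisfied, plus $\beta$ for each of its nodes colored $\ell(e)$. We write $\mathrm{OPT}_\beta(G)$ for the minimum cost.

The LP of [1], written in complemented variables, chooses a probability vector $y_v=(y_v^c)_{c\in L}$ for each node and minimizes
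$$\sum_{e}(1-z_e+\beta Y_e),\qquad z_e=\min_{v\in e}y_v^{\ell(e)},\quad Y_e=\sum_{v\in e}y_v^{\ell(e)}.\tag{1}$$

Let $s$ be the smallest positive integer with $\beta\le s(s+1)$, so that also $\beta\ge s(s-1)$. For integers $r\ge1$, define
$$\mu_r=\frac{(r-1)s}{(rs+1)(s+\beta r)}=\frac{r-1}{1+\beta r^2+r(s+\beta/s)},\qquad \gamma(\beta)=1+\sup_{r}\mu_r.\tag{2}$$

**Theorem 1.** *For every $\beta\ge0$, any feasible LP solution can be rounded in randomized polynomial time so that $\Pr[\sigma(v)=c]=y_v^c$ for all $v,c$, and each edge $e$ has expected cost at most $(1+\mu_{|e|})(1-z_e+\beta Y_e)$. This gives a $\gamma(\beta)$-approximation for DRCEC.*

For $\beta>0$ we have $\mu_r<1$ and $\mu_r\to0$, so $\gamma(\beta)<2$. Two applications of AM–GM give
$$\mu_r\le\frac{r-1}{(1+r\sqrt\beta)^2}\le\frac1{4(\beta+\sqrt\beta)}.$$

The proof rests on the following functions of $z\in[0,1]$:
$$m_z=r-(r-1)z,\qquad h_r(z)=\frac z{m_z},\qquad g_r(z)=z-\mu_r(1-z+\beta rz).$$
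The function $h_r$ is increasing and convex, and $g_r$ is a line. Since $Y_e\ge|e|z_e$, we have the following reduction.

**Observation 2.** *A rounding with marginals $y_v^c$ meets the cost bound of Theorem 1 if it satisfies each edge $e$ with probability at least $g_{|e|}(z_e)$.*

For $|e|=1$ this follows from the marginals, so we assume $r=|e|\ge2$ from now on.

### 2.1 A first attempt with exponential clocks

A *race* is specified by continuous rates $\rho_v^c(t)\ge0$ with $\sum_c\rho_v^c(t)=1$ for all $v$ and $t\ge0$. To any rate $\rho$ we associate
$$H(t)=\int_0^t\rho,\qquad T(x)=\inf\{t:H(t)\ge x\},\qquad \pi(x)=e^{x-T(x)},$$
with $\inf\emptyset=\infty$. Since $\rho\le1$, the function $\pi$ is nonincreasing with values in $[0,1]$.

The race draws independent mean-one exponential variables $Z_c$, one per color, shared by all nodes. Node $v$ takes the color minimizing $T_v^c(Z_c)$. Almost surely the minimum is finite and attained once. Below, $Z$ denotes a mean-one exponential variable.

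**Lemma 3.** *In a race,*
$$\Pr[\sigma(v)=c]=\mathbb E\,\pi_v^c(Z)=\int_0^\infty\rho_v^c(t)e^{-t}\,dt.$$
*An edge $e$ of color $c$ is satisfied with probability at least $\mathbb E\prod_{v\in e}\pi_v^c(Z)$.*

**Proof.** Condition on $Z_c=x$ and put $t_v=T_v^c(x)$. If $t_v=\infty$, then $v$ does not take $c$ and $\pi_v^c(x)=0$. Otherwise $v$ takes $c$ when $Z_j>H_v^j(t_v)$ for all $j\ne c$. These thresholds sum to $t_v-x$, so the event has probability $\pi_v^c(x)$. All nodes of $e$ take $c$ with probability
$$\prod_{j\ne c}\exp\Big(-\max_{v\in e}H_v^j(t_v)\Big)\ge\prod_{v\in e}\pi_v^c(x).$$
Finally, $\mathbb E\,\pi(Z)=\int e^{-T(x)}dx=\int\rho(t)e^{-t}dt$. ∎

The natural choice is constant rates $p_v^c$. These give marginals $p_v^c$ and $\pi_v^c(x)=e^{-x(1/p_v^c-1)}$. Hence
$$\Pr[e\text{ satisfied}]\ge\Big(1+\sum_{v\in e}\big(1/p_v^{\ell(e)}-1\big)\Big)^{-1}.\tag{3}$$
For $p=y$ this yields
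$$\Pr[e\text{ satisfied}]\ge h_r(z_e).\tag{4}$$

To compare (4) with our target, write $z=1/(1+t)$ with $t>0$. Direct substitution gives
$$h_r(z)-g_r(z)=(1-z+\beta rz)\left(\mu_r-\frac{r-1}{1+\beta r^2+r(t+\beta/t)}\right).\tag{5}$$
If $\beta=s^2$, then $t+\beta/t\ge s+\beta/s$ for all $t$. So $h_r\ge g_r$, and constant rates prove Theorem 1 in this case.

For any other $\beta>0$, equation (5) shows that $g_r$ is the secant of $h_r$ through the points with abscissas
$$\frac1{1+s}\quad\text{and}\quad\frac1{1+\beta/s}.\tag{6}$$
Between these points (4) is too weak. However, the points do not depend on $r$, and this lets us repair all edge sizes at once.

### 2.2 Randomly perturbed rates for $\beta\le1$

Here $s=1$. Call $c$ *dominant* at $v$ if $y_v^c>1/2$, and in that case put $t_v=2(1-y_v^c)$.

**Algorithm 1**

1. Set $p=y$. With probability $\omega=(1-\beta)/(1+\beta)$ perform Step 2, and otherwise skip it.
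2. Draw one uniform $\theta\in[0,1]$. At each node $v$ with a dominant color $c$:
   - if $\theta>t_v$, put all the mass of $p_v$ on $c$;
   - if $\theta\le t_v$, set $p_v^c=1/2$ and $p_v^j=y_v^j/t_v$ for $j\ne c$.
3. Run the race with constant rates $p$.

**Theorem 4.** *For $0\le\beta\le1$, Algorithm 1 meets the guarantees of Theorem 1.*

**Proof.** We have $\mathbb E\,p_v=y_v$, so the marginals are correct. Fix an edge $e$ of size $r$ and color $c$, and let $z=z_e$. We may assume $z>0$, since $g_r(0)\le0$. Consider the lines
$$Q_\nu(z)=\frac1{r+1}+\frac{2(1+(r-1)\nu)}{r+1}\Big(z-\frac12\Big).$$
Comparing values at $0$ and $1/2$ shows that $g_r=Q_{1/(1+\beta r)}$. The tangent to $h_r$ at $1/2$ is $Q_{1/(r+1)}$. By (4), when Step 2 is skipped, $e$ is satisfied with probability at least $Q_{1/(r+1)}(z)$.

*Case $z>1/2$.* Color $c$ is dominant at every node of $e$. Step 2 sets all $p_v^c=1$ with probability $2z-1$, and it always leaves all $p_v^c\ge1/2$. So when Step 2 is performed, $e$ is satisfied with probability at least
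$$2z-1+\frac{2-2z}{r+1}=Q_1(z).$$
The overall probability is at least $Q_\nu(z)$ with $\nu=(1+\omega r)/(r+1)$. Since $\omega+\beta+\omega\beta=1$, we have $(1+\omega r)(1+\beta r)\ge r+1$. Thus $\nu\ge1/(1+\beta r)$ and $Q_\nu(z)\ge g_r(z)$.

*Case $z\le1/2$.* For $v\in e$, let $t'_v=t_v$ if $v$ has a dominant color other than $c$, and let $t'_v=1$ otherwise. Then $t=\min_{v\in e}t'_v\ge2z$. If $\theta\le t$, a node attaining this minimum has $p_v^c\ge z/t$, and all other nodes of $e$ have $p_v^c\ge z$. By (3), when Step 2 is performed, $e$ is satisfied with probability at least
$$\frac{tz}{t+(r-1)(1-z)}\ge\frac{2z^2}{2z+(r-1)(1-z)}\ge Q_{2/(r+1)}(z).$$
For the last step, the middle expression is convex in $z$, being a square divided by a positive affine function, and $Q_{2/(r+1)}$ is its tangent at $1/2$.

The overall probability is at least $Q_\nu(z)$ with $\nu=(1+\omega)/(r+1)=2/((1+\beta)(r+1))$. The inequality $\nu\le1/(1+\beta r)$ is equivalent to $(r-1)(1-\beta)\ge0$. As $z\le1/2$, it gives $Q_\nu(z)\ge g_r(z)$. Observation 2 completes the proof. ∎

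At $\beta=0$ this recovers the factor $2-2/(r+1)$ of [18].

### 2.3 Time-varying rates for $\beta>1$

It remains to treat $\beta>1$ with $\beta\ne s^2$. Let $a<b$ be the two numbers in (6). Put $q=s$ if $\beta<s^2$, and $q=s+1$ otherwise. Then
$$q\ge2,\qquad \frac1{q+1}\le a<b\le\frac1q.$$
The secant $g_r$ has slope $r/(m_am_b)$. Define
$$\kappa=\frac{1-b}{1-a},\qquad \tau=\frac a{1+\kappa}.$$
Note that $3/4\le\kappa<1$ and $b-a=(1-\kappa)(1-a)\le a/2$.

The plan is to make a color with mass between $a$ and $b$ behave like a mixture of the constant rates $a$ and $b$. This lifts its success probability from the curve $h_r$ to the secant. Colors with mass outside $[a,b]$ have slack in (4), and they absorb the change in rate.

**Comparing rates.** The nodes of an edge will use different rates for its color, so we need a way to compare them. For a nonincreasing $\pi:[0,\infty)\to[0,1]$, put
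$$f(x)=e^{-x}\pi(x),\qquad \Gamma(x)=\int_0^xf,\qquad K(\lambda)=\int_0^\infty(f(x)-\lambda)_+\,dx\quad(0\le\lambda\le1).$$
Since $f$ is nonincreasing,
$$K(\lambda)=\sup_x\,(\Gamma(x)-\lambda x),\qquad \Gamma(x)=\min_\lambda\,(K(\lambda)+\lambda x),\tag{7}$$
with the minimum attained at $\lambda=f(x)$.

If $\pi$ comes from a rate, then $f=e^{-T}$, and integrating over level sets gives $K(\lambda)=\int_\lambda^1H(\ln(1/u))\,du$. In particular, **$K$ is linear in the rate**.

For $\nu>0$, define
$$\Psi_\nu(\lambda)=\int_\lambda^1(u-\lambda)\,\nu u^{\nu-2}du=\begin{cases}1-\lambda+\lambda\ln\lambda,&\nu=1,\\[2pt] 1+\dfrac{\nu\lambda-\lambda^\nu}{1-\nu},&\nu\ne1.\end{cases}$$
Then $\Psi_\nu\ge0$, $\Psi_\nu(0)=1$, $\Psi_\nu(1)=\Psi_\nu'(1)=0$, and $\Psi_\nu''=\nu\lambda^{\nu-2}$. A constant rate $p$ has $K=p\Psi_1$.

For $m>1$, let $I_m(J)=m(m-1)\int_0^1\lambda^{m-2}J(\lambda)\,d\lambda$. This functional maps $(u-\lambda)_+$ to $u^m$ for $u\in[0,1]$. Therefore
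$$I_m(K)=\int_0^\infty f^m,\qquad I_m(\Psi_\nu)=\frac\nu{m-1+\nu}.\tag{8}$$

**Lemma 5.** *Let $\pi_1,\dots,\pi_r$ be as above, with transforms $K_1,\dots,K_r$, and let $S=\mathbb E\prod_i\pi_i(Z)$.*

*(i) If every $K_i$ is at least the transform $K_*$ of another such function $\pi_*$, then $S\ge\mathbb E\,\pi_*(Z)^r$.*

*(ii) If every $K_i$ is at least a convex nonincreasing function $J$, then for every $p\in(0,1)$,*
$$S\ge h_r(p)+\frac r{m_p}\Big(I_{m_p}(J)-\frac p{m_p}\Big).$$

**Proof.** We use Hardy's lemma: if $\Gamma_i\ge\Gamma_*$ pointwise, then $\int f_i\varphi\ge\int f_*\varphi$ for every nonnegative nonincreasing $\varphi$. It follows by writing $\varphi$ as an integral of indicators of initial intervals. Replacing the factors of $S$ one at a time, we obtain
$$\Gamma_i\ge\Gamma_*\text{ for all }i\quad\Longrightarrow\quad S\ge\mathbb E\,\pi_*(Z)^r.\tag{9}$$
Together with (7), this proves (i).

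For (ii), let $\Gamma_*=\min_i\Gamma_i$. As a function of $1-e^{-x}$, each $\Gamma_i$ is concave, nondecreasing, 1-Lipschitz and zero at the origin. The minimum keeps these properties. So $\Gamma_*$ comes from a nonincreasing $\pi_*$ with values in $[0,1]$, and (9) applies.

Given $\lambda\in(0,1)$, let $-x\le0$ be a subgradient of $J$ at $\lambda$. By (7),
$$\Gamma_*(x)\ge\inf_u\,(J(u)+ux)=J(\lambda)+\lambda x.$$
Hence $K_*(\lambda)\ge J(\lambda)$.

Write $m=m_p$. The tangent inequality for the convex function $u\mapsto u^{r/m}$ at $u=e^{-mx/p}$, together with $r-m=(r-1)p$, gives
$$e^{(r-1)x}f_*(x)^r\ge e^{-mx/p}+\frac rm\big(f_*(x)^m-e^{-mx/p}\big).$$
The left side integrates to $\mathbb E\,\pi_*(Z)^r$. On the right, $\int e^{-mx/p}dx=p/m=h_r(p)$, and $\int f_*^m=I_m(K_*)\ge I_m(J)$. ∎

**Rates inside the interval.** For $y\in[a,b]$, put $\theta=(y-a)/(b-a)$. Writing $o_p=p/(1-p)$, let
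$$F_y(u)=(1-\theta)e^{-o_au}+\theta e^{-o_bu}.$$
Define $H_y$ and its rate $\rho_y=H_y'$ by
$$H_y\big(u-\ln F_y(u)\big)=-\ln F_y(u)\qquad(u\ge0).$$
Let $\pi_y$ and $K_y$ be the associated functions. At $y=a$ and $y=b$, the rate is constant and equal to $y$.

**Lemma 6.** *For $y\in[a,b]$:*

*(i) $a\le\rho_y(t)\le\min\{b,\;a+(y-a)/\kappa\}$ for all $t$.*

*(ii) $\pi_y$ and $K_y$ are nondecreasing in $y$. Moreover, $\mathbb E\,\pi_y(Z)=y$ and $\mathbb E\,\pi_y(Z)^r=g_r(y)$.*

*(iii) $K_y-y\Psi_1\le(y-a)(\Psi_{1/\kappa}-\Psi_1)$ and $K_y-y\Psi_1\le(b-y)(\Psi_1-\Psi_\kappa)$. In particular, $\Psi_\kappa\le\Psi_1\le\Psi_{1/\kappa}$.*

**Proof.** (i) We have $\rho_y=o/(1+o)$, where $o=-F_y'/F_y$ is a weighted average of $o_a$ and $o_b$ with weight at most $\theta$ on $o_b$. Thus $a\le\rho_y\le b$. Concavity of $o/(1+o)$ gives
$$\rho_y-a\le(1-a)^2\theta(o_b-o_a)=(y-a)/\kappa.$$

(ii) At $x=-\ln F_y(u)$ we have $\pi_y(x)=e^{-u}$. Since $F_y$ decreases with $y$, this gives monotonicity. It also gives $\Pr[\pi_y(Z)\le e^{-u}]=F_y(u)$. So the law of $\pi_y(Z)$ is the mixture of the laws of $\pi_a(Z)$ and $\pi_b(Z)$ with weights $1-\theta$ and $\theta$. Its mean is $y$, and its $r$th moment is $(1-\theta)h_r(a)+\theta h_r(b)=g_r(y)$.

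(iii) Let $w,\lambda\in(0,1]$. For a constant rate $p$,
$$\Phi_p(w):=\mathbb E\max\{\pi(Z),w\}=p+(1-p)w^{1/(1-p)}.$$
For the rate $\rho_y$,
$$\Gamma(x)=\mathbb E\big[\pi_y(Z)\mathbf 1_{Z\le x}\big]\le\mathbb E\max\{\pi_y(Z),w\}-we^{-x}.$$
Also $we^{-x}+\lambda x\ge\lambda+\lambda\ln(w/\lambda)$ for all real $x$. By (7) and the mixture property,
$$K_y(\lambda)\le(1-\theta)\Phi_a(w)+\theta\Phi_b(w)-\lambda-\lambda\ln(w/\lambda).$$
At $w=\lambda^{1-p}$ we have $\Phi_p(w)-\lambda-\lambda\ln(w/\lambda)=p\Psi_1(\lambda)$. The difference $\Phi_b(w)-\Phi_a(w)$ equals $(b-a)\Psi_{1/\kappa}(\lambda)$ at $w=\lambda^{1-a}$, and it equals $(b-a)\Psi_\kappa(\lambda)$ at $w=\lambda^{1-b}$. These two choices of $w$ give
$$K_y\le a\Psi_1+(y-a)\Psi_{1/\kappa},\qquad K_y\le b\Psi_1-(b-y)\Psi_\kappa,$$
which are the stated bounds. For the last claim, take $y=b$ in the first bound and $y=a$ in the second. ∎

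**The algorithm.** Call a mass $y$ *tiny* if $y<\tau$, *low* if $\tau\le y\le a$, *middle* if $a<y<b$, and *high* if $y\ge b$. We apply the same names to the colors at a node, and we suppress the node in the notation.

**Algorithm 2**

1. At each node, let $M$ be the set of middle colors. If $M$ is empty, use the constant rates $y^c$ at this node and skip Steps 2 and 3 there.
2. Assign weights, with all unspecified weights zero, and let $W=\sum_cw_c$.
   - Case A: more than $q$ colors are not tiny. Set $w_c=a-y^c$ for low $c$.
   - Case B: at most $q$ colors are not tiny. Set $w_c=y^c$ for tiny $c$ and $w_c=y^c-b$ for high $c$.
3. Give each $c\in M$ the rate $\rho_{y^c}$. Give each $c\notin M$ the rate
$$\rho^c(t)=y^c-\frac{w_c}W\sum_{j\in M}\big(\rho_{y^j}(t)-y^j\big).$$
4. Run the race with these rates.

Each $H_y$ can be evaluated by bisection, so the algorithm takes polynomial time. We analyze both algorithms in real arithmetic. Since the $Z_c$ have bounded densities, using polynomially many bits changes the output only with exponentially small probability.

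**Theorem 7.** *For $\beta>1$ with $\beta\ne s^2$, Algorithm 2 meets the guarantees of Theorem 1.*

**Proof.** *Step 1: the rates are valid.* Fix a node with $M\ne\emptyset$. In Case A, the sum of $y^c-a$ over non-tiny colors is at most $1-(q+1)a\le0$. In Case B, the sum of $b-y^c$ over non-tiny colors is at most the total tiny mass, because $qb\le1$. Therefore
$$W\ge\sum_{j\in M}(y^j-a)\ \text{ in Case A},\qquad W\ge\sum_{j\in M}(b-y^j)\ \text{ in Case B}.\tag{10}$$
In particular $W>0$.

Let $c\notin M$. In Case A, Lemma 6(i) and (10) give $\rho^c\ge y^c-w_c/\kappa$. This is nonnegative, since a low mass $y$ satisfies $a-y\le\kappa y$. In Case B they give $\rho^c\ge y^c-w_c\ge0$.

The rates sum to 1 by construction. By Lemmas 3 and 6(ii), $\int(\rho_y-y)e^{-t}dt=0$ for every middle $y$. So every color has the correct marginal.

*Step 2: a lower bound that depends only on the mass.* Define
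$$J_y=\begin{cases}y\Psi_\kappa,&y\text{ tiny},\\ a\Psi_1-(a-y)\Psi_{1/\kappa},&y\text{ low},\\ K_y,&y\text{ middle},\\ b\Psi_1+(y-b)\Psi_\kappa,&y\text{ high}.\end{cases}$$
We claim that at every node, the transform $K^c$ of color $c$ satisfies $K^c\ge J_{y^c}$. This is immediate for middle colors. For any other color with constant rate, it follows from $\Psi_\kappa\le\Psi_1\le\Psi_{1/\kappa}$. If $w_c>0$, linearity gives
$$K^c=y^c\Psi_1-\frac{w_c}W\sum_{j\in M}\big(K_{y^j}-y^j\Psi_1\big).$$
By Lemma 6(iii) and (10), this is at least $y^c\Psi_1-w_c(\Psi_{1/\kappa}-\Psi_1)$ in Case A, and at least $y^c\Psi_1-w_c(\Psi_1-\Psi_\kappa)$ in Case B. In each case the bound equals $J_{y^c}$.

*Step 3: $J_y$ is nondecreasing in $y$.* This holds within each class, and the formulas agree at $a$ and at $b$. The jump at $\tau$ is $\tau R$, where
$$R=(1+\kappa)\Psi_1-\kappa\Psi_{1/\kappa}-\Psi_\kappa.$$
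We have $R(0)=R(1)=R'(1)=0$. With $\lambda=e^{-t}$,
$$\lambda R''(\lambda)=1+\kappa-e^{-(1/\kappa-1)t}-\kappa e^{(1-\kappa)t}.$$
The right side is concave in $t$ and tends to $-\infty$. At $t=0$ it vanishes and has derivative $(1-\kappa)(1/\kappa-\kappa)>0$. So for some $\lambda_0$, the function $R$ is convex on $[\lambda_0,1]$ and concave on $[0,\lambda_0]$. It is nonnegative on the first interval because $R(1)=R'(1)=0$. It is then nonnegative on the second because it is nonnegative at both endpoints.

*Step 4: each edge reaches the secant.* Fix an edge $e$ of size $r$ with $z=z_e>0$, and let $P$ be the probability that it is satisfied. By Steps 2 and 3, $K_v^{\ell(e)}\ge J_z$ for all $v\in e$.

If $z$ is middle, Lemmas 3, 5(i) and 6(ii) give $P\ge g_r(z)$.

Otherwise $J_z$ is convex. This is clear for tiny and high $z$, and for low $z$ we have $\lambda J_z''\ge a-(a-z)/\kappa\ge a-z\ge0$. Since $J_z'(1)=0$, it is also nonincreasing. So Lemma 5(ii) applies, and we evaluate it using (8).

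For high $z$, take $p=b$. As $m_b-1+\kappa=\kappa m_a$,
$$P\ge h_r(b)+\frac{r(z-b)}{m_am_b}=g_r(z).$$
For low $z$, take $p=a$. As $m_a-1+1/\kappa=m_b/\kappa$,
$$P\ge h_r(a)-\frac{r(a-z)}{m_am_b}=g_r(z).$$
For tiny $z$, take $p=z$. This gives
$$P\ge h_r(z)-\frac{r(r-1)z(1-z)(1-\kappa)}{m_z^2(m_z-1+\kappa)}.$$
The second divided difference of $h_r$ at $z,a,b$ is $r(r-1)/(m_zm_am_b)$, so
$$g_r(z)=h_r(z)-\frac{r(r-1)(a-z)(b-z)}{m_zm_am_b}.$$
It therefore suffices to show that
$$z(1-z)(1-\kappa)\le(a-z)(b-z)\qquad\text{and}\qquad m_am_b\le m_z(m_z-1+\kappa).\tag{11}$$
Since $z<\tau$ and $\kappa\ge3/4$, we have $a-z\ge\kappa z$ and $a-z\ge3a/7$. Consequently,
$$\kappa(b-z)-(1-\kappa)(1-z)=(2\kappa-1)(a-z)-(1-\kappa)(b-a)\ge\frac{3a}{14}-\frac a8>0.$$
With $a-z\ge\kappa z$, this proves the first inequality in (11). For the second, $m_z\ge m_a$ and
$$m_z-1+\kappa-m_b\ge(b-z)-(1-\kappa)=(a-z)-(1-\kappa)a>0.$$
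Thus $P\ge g_r(z)$ in all cases, and Observation 2 applies. ∎

Theorems 4 and 7, together with the case $\beta=s^2$ in Section 2.1, prove Theorem 1.

## 3 Matching the Factor with an Integrality Gap

Our lower bounds use a few large edges to make the regularization term constant. Suppose all color degrees in $G$ are at most $D$. Take $n$ disjoint copies of $G$ on the same colors. For each color $c$ and each $j\in\{1,\dots,D\}$, add an edge of color $c$ consisting of all copies of all nodes with $d_v^c<j$, unless this set is empty. Call the result $G_n$.

Every color degree in $G_n$ equals $D$, and at most $kD$ edges were added. This gives the following observation.

**Observation 8.** *We have*
$$0\le\frac{\mathrm{OPT}_\beta(G_n)}n-\big(\mathrm{OPT}_0(G)+\beta D|V|\big)\le\frac{kD}n,$$
*and the same holds for the LP optima.*

**Theorem 9.** *For every $\beta\ge0$, the integrality gap of (1) is exactly $\gamma(\beta)$.*

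**Proof.** Theorem 1 gives the upper bound. For the lower bound, fix $r\ge2$, put $q=s+1$, and let $k$ be large. The nodes of $G$ are the $q$-subsets of $L$. Each color $c$ belongs to $N=\binom{k-1}s$ nodes, and every $r$ of these nodes form an edge of color $c$.

Each node has degree $D=\binom{N-1}{r-1}$ in its own $q$ colors and degree 0 in the others. Hence $D|V|=r|E|/q$. Taking $y_v$ uniform on $v$ gives $z_e=1/q$ for every edge.

Given a clustering, let $n_c$ count the nodes that contain $c$ and are assigned $c$. The sum of any $j$ of these numbers is at most the number of nodes meeting a fixed set of $j$ colors, which is
$$\binom kq-\binom{k-j}q=\sum_{i=1}^j\binom{k-i}s.$$
So $(n_c)_c$ is weakly majorized by $\big(\binom{k-i}s\big)_{i=1}^k$. Since $x^r$ is increasing and convex, the fraction of satisfied edges is at most
$$\frac1k\sum_c\Big(\frac{n_c}N\Big)^r\le\frac1k\sum_{i=1}^k\Big(\frac{k-i}{k-1}\Big)^{rs}\le\frac1{rs+1}+\frac1k.$$
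Apply Observation 8, and let $n\to\infty$ and then $k\to\infty$. The gap is at least
$$\frac{1-\frac1{rs+1}+\beta r/q}{1-\frac1q+\beta r/q}=1+\mu_r.$$
Taking the supremum over $r$ completes the proof. ∎

## 4 Approximability at Large and Small Values of $\beta$

Theorem 9 limits algorithms that are analyzed against the LP. We now consider arbitrary efficient algorithms.

### 4.1 Strong regularization

We use the standard hardness of Label Cover [8, 16]. An instance is a biregular bipartite graph on $U\cup W$, with alphabets $A,B$ and a map $\phi_{uw}:A\to B$ on each edge. A labeling satisfies $uw$ if $\phi_{uw}$ sends the label of $u$ to the label of $w$. For every $\delta>0$, there are constant alphabet sizes and constant degrees, all at least 2, for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges.

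**Theorem 10.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for every fixed $\beta\ge0$, it is NP-hard to approximate DRCEC within $1+(1-\varepsilon)/(4\beta+C)$.*

**Proof.** Put $\eta=\varepsilon/30$ and $\delta=\eta^5$. Let $d$ be the degree of the vertices in $W$.

The nodes of $G$ are the pairs $(w,\psi)$, where $w\in W$ and $\psi$ maps $B$ to the neighbors of $w$. The colors are the pairs $(u,i)\in U\times A$. Define
$$S_{u,i}=\{(w,\psi):w\text{ is adjacent to }u,\ \psi(\phi_{uw}(i))=u\}.$$
Each of these sets has size $N=|V|/|U|$. Make every pair of nodes in $S_c$ an edge of color $c$, and take $D=N-1$. We measure costs in units of $|U|\binom N2$. In these units, $|E|=|A|$ and $\beta D|V|=2\beta$.

If the instance is satisfiable, the sets $S_{u,i}$ selected by a satisfying labeling partition $V$. Hence $\mathrm{OPT}_0(G)\le|A|-1$.

Now suppose every labeling satisfies at most a $\delta$ fraction of the edges. We claim that any $t|U|$ of the sets, with $t\le1/\eta$, cover at most a $1-e^{-t'}+2\eta$ fraction of $V$, where $t'=t/(1-2\eta)$.

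Let $A_u$ be the set of labels $i$ for which $S_{u,i}$ is chosen. Let $n_{w,j}$ count the neighbors $u$ of $w$ with $j\in\phi_{uw}(A_u)$. Call $w$ *bad* if some $n_{w,j}>2\eta d$.

At most an $\eta^2$ fraction of $U$ has $|A_u|>\eta^{-3}$. So at most an $\eta$ fraction of $W$ has more than $\eta d$ such neighbors. Label each remaining bad $w$ by a witnessing $j$, and label each $u$ with $A_u\ne\emptyset$ by a uniform element of $A_u$. In expectation this satisfies at least an $\eta^4$ fraction of the edges at each such $w$. Since $\delta=\eta^5$, at most a $2\eta$ fraction of $W$ is bad in total.

If $w$ is not bad, the uncovered fraction of its nodes is
$$\prod_j(1-n_{w,j}/d)\ge e^{-t_w/(1-2\eta)},\qquad t_w=\sum_jn_{w,j}/d.$$
The average of $t_w$ over $W$ is at most $t$, so Jensen's inequality proves the claim.

Given a clustering, let $p_c$ be the fraction of $S_c$ assigned color $c$. Then $\sum_cp_c\le|U|$. For $\lambda\in[\eta,1]$, let $t|U|$ be the number of colors with $p_c>\lambda$. We have $\lambda t\le1$, so the claim gives
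$$\frac1{|U|}\sum_c(p_c-\lambda)_+\le1-e^{-t'}+2\eta-\lambda t\le1-e^{-t'}-\lambda t'+6\eta\le\Psi_1(\lambda)+6\eta.$$
For $\lambda<\eta$, the left side is at most 1. Since $\int_0^1\Psi_1=1/4$, the number of satisfied edges, in our units, is at most
$$\frac1{|U|}\sum_cp_c^2=\frac2{|U|}\int_0^1\sum_c(p_c-\lambda)_+\,d\lambda\le\frac12+14\eta.$$

Apply Observation 8 with $n$ large enough that its error is at most $\eta$ units. The two cases then have costs at most $|A|-1+2\beta+\eta$ and at least $|A|-\frac12-14\eta+2\beta$ per copy. Their ratio exceeds $1+(1-\varepsilon)/(4\beta+2|A|)$. ∎

Theorem 4 of [1] says that for large $\beta$, some *minority vote* clustering is optimal, meaning one that gives each node a color of least degree. This does not conflict with Theorem 10. In $G_n$ every clustering is a minority vote clustering, and the hardness lies in breaking the ties.

### 4.2 Weak regularization

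As $\beta\to0$, formula (2) gives $\gamma(\beta)=2-(2+o(1))\sqrt{2\beta}$. In this limit a semidefinite program (SDP) does better.

**Theorem 11.** *Let $\Lambda=\ln(2/\beta)$. For all sufficiently small $\beta>0$, DRCEC has a randomized polynomial-time $(2-\Omega(\ln\Lambda/\Lambda))$-approximation. Under the Unique Games Conjecture, it is NP-hard to approximate within $2-(2+o(1))\ln\Lambda/\Lambda$.*

**Proof.** Let $\varepsilon=\ln\Lambda/(64\Lambda)<0.01$. Minimize $\sum_e(1-z_e+\beta Y_e)$ over probability vectors $y_v$, scalars $0\le z_e\le\min_{v\in e}y_v^{\ell(e)}$, and unit vectors $w_e,w_v^c$. For $v\in e$ and $j\ne\ell(e)$, require
$$\langle w_e,w_v^{\ell(e)}\rangle\ge1-2(y_v^{\ell(e)}-z_e),\qquad \langle w_e,-w_v^j\rangle\ge1-2(1-y_v^j-z_e).$$
A clustering satisfies these constraints with the scalars $w_e=2z_e-1$ and $w_v^c=2y_v^c-1$, so this SDP is a relaxation. We ignore the arbitrarily small error in solving it.

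With probability $1/2$, round $y$ using Algorithm 1 with its parameter set to 0. This preserves marginals and leaves $e$ unsatisfied with probability at most $2(1-z_e)$.

Otherwise, draw a standard Gaussian vector $\xi$. Call $c$ *heavy* at $v$ if $y_v^c\ge1/2-\varepsilon$. A node has at most two heavy colors. A node with none samples from $y_v$, and a node with one takes it. A node with heavy colors $c<j$ takes $c$ if $\langle\xi,w_v^c\rangle>0$, and takes $j$ otherwise. Averaged over the two roundings, $\Pr[\sigma(v)=c]\le1.6\,y_v^c$.

Call $e$ *exceptional* if $|z_e-1/2|\le\varepsilon$ and $|e|>1/\beta$. Such an edge has $\beta Y_e\ge0.49$ and $1-z_e\ge0.49$. Its expected cost is at most
$$1+1.6\beta Y_e\le1.99\,(1-z_e+\beta Y_e).$$

We claim that the second rounding leaves any other edge unsatisfied with probability at most $(1-z_e)/(1/2+\varepsilon)$. This is trivial if $z_e<1/2-\varepsilon$. If $z_e>1/2+\varepsilon$, the edge is always satisfied.

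In the remaining case, $|e|\le1/\beta$ and $\ell(e)$ is heavy at every node of $e$. By the SDP constraints, each $v\in e$ with two heavy colors takes $\ell(e)$ whenever $\langle\xi,u_v\rangle>0$, for a unit vector $u_v$ with $\langle u_v,w_e\rangle\ge1-4\varepsilon$. The component $u_v'$ of $u_v$ orthogonal to $w_e$ has squared norm at most $8\varepsilon$. Hence
$$\Pr\big[\langle\xi,u_v'\rangle<-4\sqrt{\varepsilon\Lambda}\big]\le e^{-\Lambda}=\beta/2.$$
With probability at least $1/2$, this happens at no node of $e$. Independently, $\langle\xi,w_e\rangle>8\sqrt{\varepsilon\Lambda}=\sqrt{\ln\Lambda}$ with probability $\Omega((\Lambda\ln\Lambda)^{-1/2})$, which is at least $8\varepsilon$ for small $\beta$. Together these events satisfy $e$. The claim follows because $1-4\varepsilon\le(1/2-\varepsilon)/(1/2+\varepsilon)$.

Since $1/(1/2+\varepsilon)\le2-2\varepsilon$, a nonexceptional edge has expected cost at most $(2-\varepsilon)(1-z_e)+1.6\beta Y_e$. The algorithm therefore has factor $2-\varepsilon$.

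For hardness, Austrin, Khot and Safra [4] show that vertex cover in graphs of maximum degree $d$ is Unique Games-hard to approximate within $2-(2+o(1))\ln\ln d/\ln d$. Apply the reduction of [18]: create a node for each graph edge, and for each graph vertex create a hyperedge of its own color on the incident edges.

The unsatisfied hyperedges of any clustering form a vertex cover, and $\mathrm{OPT}_0$ is the minimum cover size. All color degrees are at most 1 and $|V|\le d\,\mathrm{OPT}_0$, so $\mathrm{OPT}_\beta\le(1+\beta d)\mathrm{OPT}_0$. Take $d=\lfloor1/(\beta\Lambda)\rfloor$. Then $\ln d=(1+o(1))\Lambda$ and $\beta d=o(\ln\Lambda/\Lambda)$, which gives the stated bound. ∎

A proof of the Unique Games Conjecture has been announced [15]. No other result in this paper uses the conjecture.

## 5 Discussion

The regularization term improves the approximability of categorical edge clustering at every positive strength, and (2) measures this effect exactly for the natural LP. Because the LP rounding preserves marginals, it also preserves expected cluster sizes and expected diversity scores.

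Two questions remain open. First, we have not determined the best polynomial-time factor at any fixed $\beta>0$. The LP is optimal to first order as $\beta\to\infty$ and is beaten as $\beta\to0$, but we do not know whether it can be beaten at every $\beta>0$. Second, our gap instances use many colors and a few very large edges. Theorem 1 still applies when these parameters are bounded, but the exact gap may then be smaller.
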